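# A One-Supermartingale Proof of the Error Bound for Sequential Multiple Elimination

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit Sequential Multiple Elimination (SME), the algorithm of Xue, Zhou, Jiang, Mao and Huang for selecting the best $M$ of $K$ wireless channels. Their main theorem bounds its error probability. We derive this bound from one observation: a wrong elimination, in any round, forces a fixed nonnegative supermartingale to become large. The proof needs no sum over rounds and lowers the prefactor to $M(K-M)$. The original statement admits several readings, and we show by explicit examples that some of them are false. For those readings, the same argument gives corrected bounds.**

## I. Introduction

A sniffer in a wireless network observes one channel at a time, and must identify the best $M$ of $K$ channels from a limited number of noisy observations. Xue *et al.* [1] treat this task as an exploration bandit problem. Their SME algorithm discards a batch of channels in each round and is the basis of their distributed algorithms. With time budget $T$, hardness $H_2$ and $L=\log_4(3(K-M)+1)$, their main result [1, Theorem 1] bounds the error probability by

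$$
e\le \frac13 M(4K-4M-L)\exp\left(-\frac{T}{H_2L}\right). \tag{1}
$$

The argument in [1] compares pairs of channels within each round and then sums a geometric series over the rounds. It has a gap: in [1, (8)], a sum of $K-A_\tau+1$ terms is counted as $A_\tau-M$ terms, where $A_\tau$ is the number of remaining channels. Counting all the terms gives a prefactor of order $M(K-M)L$, which is too large for (1). We avoid this difficulty by treating all rounds at once.

Our results are the following.

- We prove (1), with the smaller prefactor $M(K-M)$, for the sample counts printed in [1] and the hardness used in its proof. This covers every $K$ and $M$ for which the printed algorithm returns $M$ channels, namely those with $L$ an integer.
- For the other $K$ and $M$, we prove the bound with $\lceil L\rceil$ in the exponent, as in the middle line of [1, (9)]. With $L$ itself, it is false in general.
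- The text of [1] also supports a second hardness and a second set of sample counts. We show that (1) is false for each and prove corrected bounds. In particular, the printed counts can spend up to about $4T$ samples, and SME does not attain the constant in (1) when held to $T$.

Section II reviews earlier work and Section III fixes the model. Section IV contains the proof. Section V gives the counterexamples, on which the proof does not depend, and Section VI summarizes.

## II. Related Works

Audibert *et al.* [2] analyzed Successive Rejects for $M=1$, and theirs is the closest earlier proof. They observed that a wrongly rejected arm must lose to an arm of low rank, and then took a union bound over arms and rounds. Our pigeonhole step comes from this observation. Applied to SME, their union bound gives the prefactor $M\sum_\tau(K-A_\tau)$. For $K-M=5$ this is $9M$, whereas (1) requires $6M$.

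Karnin *et al.* [3] analyzed Sequential Halving by a counting argument, with fresh samples in each round. Shahrampour *et al.* [4] stated a bound for general elimination schedules with $M=1$, whose prefactor is the number of rounds times the largest batch size. For general $M$, Bubeck *et al.* [5] introduced SAR, which both accepts and rejects arms, and analyzed it by induction over rounds. Wang *et al.* [6] and Khair and Komiyama [7] obtained sharper exponents for Successive Rejects from the event that several arms overtake the best one together. Our counterexamples use such an event.

The other ingredient is also classical. Paulson [8] controlled an elimination procedure by following pairwise differences of cumulative sums over all sample sizes. Exponential supermartingales are the standard tool for such bounds [9]–[11]. What we add is the combination of this tool with the observation of [2], which makes a single threshold serve every round of SME.

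## III. Problem Formulation

### A. System Model

Let $1\le M<K$. The $s$th observation of channel $i$ is a reward $X_i(s)\in[0,1]$. All rewards are independent, and those of channel $i$ are identically distributed with mean $\mu_i$, where $\mu_1>\dots>\mu_K$. Boundedness and independence across channels are implicit in the Chernoff–Hoeffding step of [1].

We regard all rewards as drawn in advance. The sum
$$S_i(n)=X_i(1)+\dots+X_i(n)$$
is then defined for every $n\ge0$, even if channel $i$ is discarded early. The error probability $e$ is the probability that the $M$ returned channels are not $1,\dots,M$.

### B. Notations and Complexity Measurements

Let $\Delta_i=|\mu_M-\mu_i|$, and let $0=\Delta_{(1)}<\Delta_{(2)}\le\dots\le\Delta_{(K)}$ be these gaps in increasing order. The definition of hardness in [1, (4)] includes the zero gap. Read literally, it is infinite and (1) is trivial. Omitting that gap leaves two candidates:

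$$
H_2=\max_{M<p\le K}\frac{p}{\Delta_p^2},\qquad
\widetilde H_2=\max_{2\le i\le K}\frac{i}{\Delta_{(i)}^2}. \tag{2}
$$

The first indexes the channels by their means, as the proof in [1, (8)] does. Including the indices $p<M$ in it could only weaken (1). The second indexes them by their gaps, as the text after [1, (4)] does. The two coincide when $M=1$, and we treat both.

We use two textbook facts.

*Hoeffding's lemma* [9]: If $X\in[0,1]$ has mean $\mu$, then $\mathbb E[\exp(\lambda X)]\le\exp(\lambda\mu+\lambda^2/8)$ for all real $\lambda$.

*Ville's inequality* [10]: If $(W_n)_{n\ge0}$ is a nonnegative supermartingale and $a>0$, then $\mathbb P[W_n\ge a\text{ for some }n]\le\mathbb E[W_0]/a$.

## IV. Single Sniffer Monitoring

Algorithm 1 restates SME. The parameters printed in [1] are

$$
l=\lceil L\rceil,\qquad
A_\tau=M+\left\lceil\frac{4^{L-\tau}-1}{3}\right\rceil,\qquad
t_\tau=\left\lceil\frac{T}{lA_\tau}\right\rceil, \tag{3}
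$$

so that $K=A_0>A_1\ge\dots\ge A_l=M$. As in [1, Lemma 1], empirical means use all samples collected so far.

> **Algorithm 1** Sequential Multiple Elimination [1]
>
> Start with all $K$ channels active.
>
> **for** $\tau=1,\dots,l$ **do**
> - Take $t_\tau$ new samples from every active channel.
> - Keep the $A_\tau$ active channels with the largest empirical means, breaking ties arbitrarily.
>
> **Return** the $M$ active channels.

The pseudocode of [1] describes round $\tau$ as the removal of $\lceil4^{L-\tau}\rceil$ channels. If $L$ is an integer, this number equals $A_{\tau-1}-A_\tau$, so the descriptions agree. Otherwise the removals total at least $(4^L-4^{L-l})/3>K-M$, and only the description by $A_\tau$ returns $M$ channels.

The following lemma holds for any positive integer sample counts $t_1,\dots,t_l$.

**Lemma 1.** *If $t_\tau\Delta_{A_\tau+1}^2\ge x$ for $\tau=1,\dots,l$, then $e\le M(K-M)\exp(-x)$.*

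*Proof:* For $j\le M<p$, let $d_{jp}=\mu_j-\mu_p\ge\Delta_p$, and define

$$
W_n=\sum_{j\le M<p}\exp\Big(2d_{jp}\big(S_p(n)-S_j(n)\big)+n\,d_{jp}^2\Big).
$$

When $n$ increases by one, the $(j,p)$ term is multiplied by a factor independent of the past. By Hoeffding's lemma with $\lambda=\pm2d_{jp}$, this factor has mean at most $\exp(-2d_{jp}^2+d_{jp}^2+d_{jp}^2)=1$. Thus $W_n$ is a nonnegative supermartingale with $W_0=M(K-M)$.

Suppose that a channel $j\le M$ is discarded in round $\tau$. Together with the $A_\tau$ survivors it makes $A_\tau+1$ distinct channels, so one of them has index $p\ge A_\tau+1$. Since $p>M$, channel $p$ is a survivor. Hence $S_p(n)\ge S_j(n)$ at $n=t_1+\dots+t_\tau$, and

$$
W_n\ge\exp(n\,d_{jp}^2)\ge\exp\big(t_\tau\Delta_{A_\tau+1}^2\big)\ge\exp(x).
$$

By Ville's inequality, $W_n$ ever reaches $\exp(x)$ with probability at most $M(K-M)\exp(-x)$. ∎

The main theorem follows by substituting the parameters.

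**Theorem 1.** *For all $1\le M<K$ and $T>0$, SME with the parameters (3) satisfies*

$$
e\le M(K-M)\exp\left(-\frac{T}{H_2\,l}\right)
\le\frac13M(4K-4M-L)\exp\left(-\frac{T}{H_2\,l}\right). \tag{4}
$$

*In particular, (1) holds whenever $L$ is an integer.*

*Proof:* By (2) and (3),

$$
t_\tau\Delta_{A_\tau+1}^2\ge\frac{T}{lA_\tau}\cdot\frac{A_\tau+1}{H_2}\ge\frac{T}{H_2\,l},
$$

so Lemma 1 gives the first inequality. The second is equivalent to $L\le K-M$, which holds because $4^{K-M}\ge1+3(K-M)$. ∎

This completes the proof of the main result. The elimination ratio $1/4$ played no part in the first inequality of (4). Note also that if $l$ is replaced by $L$ in the formula for $t_\tau$, the same substitution gives (1) for all $K$ and $M$.

We now turn to the other readings. Round $\tau$ samples $A_{\tau-1}$ channels, so the counts in (3) can spend more than $T/l$ per round. To split the budget evenly up to rounding, as the prose of [1] intends, one must use

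$$
t_\tau=\left\lceil\frac{T}{lA_{\tau-1}}\right\rceil. \tag{5}
$$

**Theorem 2.** *Let $\kappa=\max\{1,M/2\}$. SME with the parameters (3) satisfies*

$$
e\le M(K-M)\exp\left(-\frac{T}{\kappa\widetilde H_2\,l}\right). \tag{6}
$$

*With the counts (5), both (4) and (6) hold with $T/4$ in place of $T$.*

*Proof:* The $A_\tau-M+2$ channels $M,\dots,A_\tau+1$ have gaps at most $\Delta_{A_\tau+1}$. Therefore

$$
\Delta_{A_\tau+1}^2\ge\Delta_{(A_\tau-M+2)}^2\ge\frac{A_\tau-M+2}{\widetilde H_2}\ge\frac{A_\tau}{\kappa\widetilde H_2},
$$

and Lemma 1 gives (6).

Next, the numbers $y_\tau=(4^{L-\tau}-1)/3$ satisfy $y_{\tau-1}=4y_\tau+1$. It follows that $A_{\tau-1}\le M+4(A_\tau-M)+1\le4A_\tau$. The counts (5) are thus at least $T/(4lA_\tau)$, and Lemma 1 applies with $x$ divided by four. ∎

The inequality $A_{\tau-1}\le4A_\tau$ also shows that the counts (3) spend at most $4T$ samples, up to rounding.

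## V. Counterexamples to the Other Readings

We now show that each of the other readings does need a correction. It is enough to consider errors in the first round.

**Lemma 2.** *Let the rewards be Bernoulli, with $\mu_i=\frac12+u_i$ and $|u_i|\le\frac14$ for $M\le i\le A_1+1$. If $t_1$ is odd, then*

$$
e\ge\prod_{i=M}^{A_1+1}\frac{(1-4u_i^2)^{t_1/2}}{2(t_1+1)}.
$$

*Proof:* Write $t_1=2s+1$. Suppose that $S_M(t_1)=s$ and that $S_i(t_1)=s+1$ for $M<i\le A_1+1$. If channel $M$ survives the first round, then so do these $A_1+1-M$ suboptimal channels, which leaves at most $M-1$ places for optimal ones. So an optimal channel is lost whether or not channel $M$ survives.

The prescribed events are independent. Since $\binom{t_1}{s}\ge2^{t_1}/(t_1+1)$, the event for channel $i$ has probability at least

$$
\binom{t_1}{s}\Big(\frac14-u_i^2\Big)^s\cdot\frac14\ \ge\ \frac{(1-4u_i^2)^{t_1/2}}{2(t_1+1)}.
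$$

Multiplying these bounds proves the lemma. ∎

**Theorem 3.** *Inequality (1) fails for some Bernoulli channels and some $T$ in each of the following cases.*

*(a) The counts are (3), $H_2$ is replaced by $\widetilde H_2$, $M\ge3$ and $K=M+1$. Here the factor $\kappa=M/2$ in (6) cannot be reduced.*

*(b) The counts are (5), $M=1$ and $K=6$.*

*(c) The counts are (3), $M=19$ and $K=21$, so that $L$ is not an integer.*

*Proof:* Give the channels $i<M$ fixed distinct means in $(\frac34,1)$, and the channels $i>A_1+1$ fixed distinct means in $(0,\frac14)$. The remaining means are specified below by $u=(u_M,\dots,u_{A_1+1})$, which is of order $\varepsilon$ for a small $\varepsilon>0$.

Take $T=ct_1$, where $c=lA_1$ for the counts (3) and $c=lK$ for the counts (5). Let $t_1\to\infty$ through odd integers. By Lemma 2, a bound $e\le C\exp(-rT)$ with $C$ and $r$ independent of $T$ requires

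$$
r\le-\frac1{2c}\sum_i\ln(1-4u_i^2)=\frac2c\sum_iu_i^2+O(\varepsilon^4). \tag{7}
$$

(a) Here $L=l=1$ and $A_1=c=M$. Take $u=(\varepsilon,-\varepsilon)$, so that $\widetilde H_2=1/(2\varepsilon^2)$ for small $\varepsilon$. The claimed rate is $r=2\varepsilon^2$, while (7) allows only $4\varepsilon^2/M+O(\varepsilon^4)$. The ratio of the two tends to $M/2$ as $\varepsilon\to0$.

(b) Here $L=l=2$, $A_1=2$ and $c=12$. Take $u=(3\varepsilon,-\varepsilon,-2\varepsilon)$, so that $H_2=\widetilde H_2=1/(8\varepsilon^2)$ for small $\varepsilon$. The claimed rate is $4\varepsilon^2$, while (7) allows only $\frac73\varepsilon^2+O(\varepsilon^4)$.

(c) Here $L=\log_47<1.41$, $l=2$, $A_1=20$ and $c=40$. Take $u=(2\varepsilon,-\varepsilon,-\varepsilon-\varepsilon^2)$, so that $H_2\le21/(9\varepsilon^2)$. The claimed rate exceeds $0.303\,\varepsilon^2$, while (7) allows only $0.3\,\varepsilon^2+O(\varepsilon^3)$.

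In each case, the claimed rate violates (7) once $\varepsilon$ is small enough. ∎

Case (c) shows that the final step of [1, (9)], which replaces $l$ by $L$ in the exponent, is not valid in general. We do not determine for which non-integer $L$ inequality (1) remains true, nor do we claim that the factor four in Theorem 2 is optimal.

## VI. Conclusion

The error bound for SME follows from one supermartingale and one pigeonhole step. The argument improves the prefactor of [1] and covers both hardness measures and both sets of sample counts. Table I lists the resulting bounds, each valid for all $K$, $M$ and $T$.

**TABLE I. Summary of the bounds $e\le M(K-M)\exp(-x)$**

| Sample counts | Hardness | Proved exponent $x$ | Status of (1) |
|---|---|---|---|
| (3) | $H_2$ | $T/(H_2l)$ | True for integer $L$; can fail otherwise |
| (3) | $\widetilde H_2$ | $T/(\kappa\widetilde H_2l)$ | True for integer $L$ and $M\le2$; can fail for every $M\ge3$ |
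| (5) | $H_2$ | $T/(4H_2l)$ | Can fail even for $M=1$ and integer $L$ |
| (5) | $\widetilde H_2$ | $T/(4\kappa\widetilde H_2l)$ | Can fail even for $M=1$ and integer $L$ |
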